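# Collision Resistant Hash Functions from Deep Chaotic Neural Networks and Lattice Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random neural networks have been proposed as collision resistant hash functions on the evidence of an overlap gap, which is known to obstruct only restricted classes of algorithms. We give a security reduction for deep networks. Consider a fully connected tanh network with independent Gaussian weights and biases in its chaotic phase, with $N$ binary inputs, hidden layers of width $N$, and $\alpha N$ binary labels, $\alpha<1$. For every depth between $C\log^2N$ and $N^{1/4}$ we identify a window of superpolynomially small input amplitudes in which finding two inputs with equal, or nearly equal, labels is as hard as approximating worst-case lattice problems within polynomial factors. The activation is fixed and monotone, every hidden layer is injective, and no error-correcting code is used. The hard lattice problem arises from the Lyapunov spectrum of the network. Inputs of unit amplitude and logarithmic depth suffice if the network begins with a linear embedding of suitably reduced dimension. With sign outputs, flipping one bit breaks both constructions in the ordered phase.

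---

A function from $N$ bits to $P=\alpha N$ bits, with $\alpha<1$, has exponentially many pairs of inputs with the same output. A keyed family of such functions is a *collision resistant hash function* (CRH) if no polynomial-time algorithm, given a random key, finds one of these pairs with non-negligible probability. Benedetti et al. [1] asked whether neural networks have this property. Their candidate is a single layer $\mathbf x\mapsto\varphi_\delta(\mathbf A\mathbf x/\sqrt N)$ preceded by an error-correcting code, where $\mathbf A$ is random and $\varphi_\delta$ is a square wave of period $2\delta$. They left more complex architectures as an open direction.

The evidence in [1] is an overlap gap in the space of collisions. In a sequel [2], the same authors prove a lower bound against online algorithms for randomly oscillating activations. They also give an efficient collision finder for a single layer with sign activation at small $\alpha$. This suggests that oscillations may be necessary, and it leaves general algorithms unaddressed.

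Guarantees against all efficient algorithms are usually obtained by reduction from a well-studied problem, as for Ajtai's hash function [3–5]. Such reductions show that it is hard to find short integer vectors almost annihilated by a compressing Gaussian matrix [6, 7]. They extend to networks with real outputs in which that matrix is the first layer and the remaining layers are bi-Lipschitz [8]. They do not directly apply to a network whose hidden layers are all square and whose outputs are labels.

Here we study the multilayer perceptron of mean-field theory [9, 10]. As in [2], the key consists of the weights, and the attacker sees all of them. On input $\mathbf x\in\{-1,1\}^N$ the network computes

$$
\mathbf a^0=\varepsilon\mathbf x,\qquad 
\mathbf h^{l}=\frac{\sigma_w}{\sqrt N}\mathbf W_l\mathbf a^{l-1}+\sigma_b\mathbf b_l,\qquad 
\mathbf a^l=\tanh(\mathbf h^l),\qquad 
f(\mathbf x)=\psi(\mathbf h^{L+1}).
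\tag{1}
$$

The $L$ hidden layers have width $N$, and the readout layer has width $P=\lfloor\alpha N\rfloor$. All entries of $\mathbf W_l$ and $\mathbf b_l$ are independent standard Gaussians. The constants $\sigma_w,\sigma_b$ are positive, and $\varepsilon\in(0,1]$ is the *input amplitude*. The readout $\psi:\mathbb R\to\{-1,1\}$ is any fixed, efficiently computable function that equals $1$ on some interval and $-1$ on another. Examples are the sign function and $\varphi_\delta$ for any fixed $\delta$.

These networks have an ordered and a chaotic phase [9–11]. With $Z$ a standard Gaussian, let

$$
V(q)=\sigma_b^2+\sigma_w^2\,\mathbb E\tanh(\sqrt qZ)^2,\qquad 
\chi(q)=\sigma_w^2\,\mathbb E\tanh'(\sqrt qZ)^2 .
$$

The map $V$ has a unique fixed point $q_*$, and $\lambda=\frac12\log\chi(q_*)$ is the mean-field Lyapunov exponent. The network is *ordered* if $\lambda<0$. It is *chaotic* if $\lambda>0$, which holds for all large $\sigma_w$ at fixed $\sigma_b$. The relevant combination of amplitude and depth is the *gain*

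$$
\Gamma=\varepsilon e^{\lambda L}.
$$

We show that in the chaotic phase, for a window of gains, collision resistance follows from the assumption that underlies Ajtai's function.

## I. Summary of Our Contributions

A *$p$-collision* is a pair of distinct inputs whose labels differ in fewer than $pP$ positions. Every collision is a $p$-collision for all $p>0$.

We write $\mathrm{SIS}(n,N)$ for the following short integer solution problem. Fix a prime $Q\in[n^2N,2n^2N]$. Given a uniformly random matrix in $\mathbb Z_Q^{n\times(N+n)}$, find a nonzero integer vector of Euclidean norm at most $4\sqrt nN$ in its kernel modulo $Q$.

For polynomially many columns, a polynomial norm bound $B$, and a prime modulus $Q\ge B\cdot\omega(\sqrt{n\log n})$, solving SIS with non-negligible probability is as hard as approximating the shortest independent vectors problem (SIVP) within $B\cdot\tilde O(\sqrt n)$ on every $n$-dimensional lattice [4; 5, Proposition 5.7]. This applies to $\mathrm{SIS}(n,N)$ whenever $N=\mathrm{poly}(n)$. By *the lattice assumption* we mean that approximating SIVP within any polynomial factor is hard for polynomial-time algorithms.

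Throughout, $\sigma_w,\sigma_b,\psi$, $\alpha\in(0,1)$ and $\gamma\in(0,1/4]$ are fixed. Positive constants $C,c$ depend only on them, $N$ is sufficiently large, and $L\le N^{1/4}$.

**Theorem 1 (equal widths).** *Let $\lambda>0$. There are constants $c_*,p>0$ with the following property. Suppose that*

$$
L\,N^{1/2+\gamma}\le\Gamma\le e^{c_*\sqrt L}.
\tag{2}
$$

*An algorithm that finds a $p$-collision of the network (1) with probability $\beta$ yields, with one call and polynomial overhead, an algorithm that solves $\mathrm{SIS}(n,N)$ with probability at least $\beta/4-e^{-cn}$, where $n=\lfloor N^{\gamma/6}\rfloor$. If also $\Gamma\ge N^4$, one can take $n=\lfloor N/L^2\rfloor$. In particular, under the lattice assumption the network is a CRH.*

The window (2) is nonempty once $L\ge C\log^2N$. For example, at depth $C\log^2N$ and gain $N^4$, the amplitude is $\varepsilon=N^{-\Theta(\log N)}$ and the lattice dimension is of order $N/\log^4N$. The reduction also applies to quantum attackers.

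Condition (2) forces the amplitude to be small. This can be avoided by starting with a linear embedding. In the *embedded network* we set $\mathbf a^0=\mathbf E\mathbf x/\sqrt N$, where $\mathbf E$ is an $n\times N$ standard Gaussian matrix. The matrix $\mathbf W_1$ is then $N\times n$ and is normalized by $\sqrt n$. The rest of (1) is unchanged, and we put $\varepsilon=1$.

**Theorem 2 (unit amplitude).** *Let $\lambda>0$. There are constants $C_*,c_*,p>0$ with the following property. Suppose that $L\ge C_*\log N$ and $N^\gamma\le n\le c_*N/(L\log N)$. An algorithm that finds a $p$-collision of the embedded network with probability $\beta$ yields, with one call and polynomial overhead, an algorithm that solves $\mathrm{SIS}(n,N)$ with probability at least $\beta/4-e^{-cn}$. Under the lattice assumption this network is a CRH.*

In the other direction, the simplest attack succeeds when the gain is small.

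**Proposition 3 (flipping one bit).** *Let $\psi=\mathrm{sign}$, let $\lambda$ be arbitrary, and suppose $\Gamma\le c\sqrt N/L$. Consider the network (1), or the embedded network with $n\ge N^\gamma$. For two fixed inputs at Hamming distance one, the expected number of differing labels is at most $C\Gamma\sqrt N+o(1)$.*

Section II describes the geometry of collisions. Section III turns it into a reduction, and Section IV discusses the resulting phase diagram. The probabilistic estimates are proved in the Supplemental Material (SM).

## II. Geometry of Collisions

The statement behind Theorem 1 is unconditional. Although the network is nonlinear, the differences of all colliding pairs are almost orthogonal to one subspace. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\Pi_{\mathcal E}$ for orthogonal projection onto $\mathcal E$.

**Theorem 4.** *The constants in Theorems 1 and 2 can be chosen so that the following hold.*

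*(a) In the setting of Theorem 1 there is a subspace $\mathcal E\subset\mathbb R^N$ of dimension $n_0=\lfloor N/L^2\rfloor$, computable from the weights in polynomial time, with this property. With probability at least $1-e^{-cn_0}$, all real vectors $\mathbf x,\mathbf y$ of norm at most $\sqrt N$ whose labels differ in fewer than $pP$ positions satisfy*

$$
|\Pi_{\mathcal E}(\mathbf x-\mathbf y)|\le C\sqrt N\,\Gamma^{\gamma/2-1}.
\tag{3}
$$

*(b) In the setting of Theorem 2, with probability at least $1-e^{-cn}$, every $p$-collision satisfies $|\mathbf E(\mathbf x-\mathbf y)|\le n^{-2}$.*

We outline the proof of (a). Split the depth as $L=T+t$, with $t$ of order $\log\Gamma$.

During the first $T$ layers all inputs stay close to the trajectory of the zero input, so the network acts through its Jacobian $\mathbf J$ at zero. The singular values of $\mathbf J$ spread out with depth. The first $n_0$ are at least of order $e^{\lambda T}$, while the $k$-th is at most roughly $\sqrt N e^{\lambda T-kT/4N}$. At the precision that the last $t$ layers can detect, the image of the input ball therefore has dimension $O(Nt/L)$ and metric entropy $O(Nt^2/L)$. The upper bound in (2) makes this entropy a small multiple of $N$.

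During the last $t$ layers, any fixed pair of states at distance somewhat above $e^{-\lambda t}$ is driven to a macroscopic distance and receives different labels, except with probability $e^{-cN}$. Because the entropy is small, this holds for all pairs at once. Two colliding inputs must then have almost the same image under $\mathbf J$. This gives (3), with $\mathcal E$ spanned by the leading right singular vectors of $\mathbf J$.

## III. Hash Functions from Deep Networks

### A. Near-kernel vectors

The following reduction is known; see Vafa and Vaikuntanathan [6, Section 1.1.3]. We include a proof to fix the parameters.

**Lemma 5.** *Let $N^{\Omega(1)}\le n\le N$. Suppose an algorithm, given an $n\times N$ standard Gaussian matrix $\mathbf A$, finds with probability $\beta$ a nonzero $\mathbf z\in\{-1,0,1\}^N$ with $|\mathbf A\mathbf z|\le n^{-2}$. Then one call to it solves $\mathrm{SIS}(n,N)$ with probability at least $\beta/2-e^{-cn}$.*

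*Proof.* With probability at least $1/2$ the last $n$ columns of the SIS matrix form an invertible matrix. Multiplying by its inverse gives $[\mathbf M\mid\mathbf I]$, with the same kernel and with $\mathbf M$ uniform.

Draw $\mathbf U$ uniformly from $[0,1)^{n\times N}$. Then draw $\mathbf A$ from the standard Gaussian law conditioned on $\sqrt n\mathbf A\equiv(\mathbf M+\mathbf U)/Q \pmod 1$. By Poisson summation, a Gaussian of variance $n$ reduced modulo one has density within $3e^{-2\pi^2n}$ of $1$. Hence $\mathbf A$ is within total variation distance $e^{-cn}$ of a standard Gaussian matrix.

Given $\mathbf z$, put $\mathbf e=Q\sqrt n\mathbf A\mathbf z-\mathbf U\mathbf z$. This is an integer vector congruent to $\mathbf M\mathbf z$ modulo $Q$, and $|\mathbf e|\le2\sqrt nN+\sqrt nN$. So $(\mathbf z,-\mathbf e)$ is a solution. ∎

### B. The reduction

*Proof of Theorem 1.* We are given an $n\times N$ standard Gaussian matrix $\mathbf A$, with $n\le n_0$, and proceed as follows.

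1. Append independent Gaussian rows to obtain an $n_0\times N$ matrix $\mathbf A'$. Let $\mathcal R$ be its row space.
2. Sample an independent network $f$ and compute the subspace $\mathcal E$ of Theorem 4(a).
3. Sample $\mathbf O$ uniformly among the orthogonal matrices with $\mathbf O\mathcal R=\mathcal E$.
4. Run the attacker on the network obtained by replacing $\mathbf W_1$ with $\mathbf W_1\mathbf O$. If it returns $\mathbf x,\mathbf y$, output $\mathbf z=(\mathbf x-\mathbf y)/2$.

The subspace $\mathcal R$ is uniform and independent of $f$, so $\mathbf O$ is Haar distributed and independent of $f$. By rotation invariance of $\mathbf W_1$, the attacker receives a network with exactly the law (1).

With probability at least $\beta-e^{-cn_0}$, three things hold together: the attacker succeeds, $f$ satisfies the conclusion of Theorem 4(a), and $\|\mathbf A'\|\le3\sqrt N$. Call this event $\Omega$. On $\Omega$ we may apply (3) to the real vectors $\mathbf O\mathbf x$ and $\mathbf O\mathbf y$, which gives

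$$
|\mathbf A'\mathbf z|\le3\sqrt N\,|\Pi_{\mathcal R}\mathbf z|=3\sqrt N\,|\Pi_{\mathcal E}\mathbf O\mathbf z|\le CN\Gamma^{\gamma/2-1}.
$$

The attacker's view depends on $\mathbf A'$ only through $\mathcal R$, and $\Omega$ is invariant under permutations of the rows of $\mathbf A'$. Therefore

$$
\mathbb E\big[|\mathbf A\mathbf z|^2\,\big|\,\Omega\big]=\frac n{n_0}\,\mathbb E\big[|\mathbf A'\mathbf z|^2\,\big|\,\Omega\big].
$$

By Markov's inequality, with conditional probability at least $1/2$,

$$
|\mathbf A\mathbf z|\le C\sqrt n\,L\sqrt N\,\Gamma^{\gamma/2-1}.
\tag{4}
$$

Put $\Gamma_0=LN^{1/2+\gamma}$, so that $\Gamma_0\le\min\{\Gamma,N\}$. Then $\Gamma^{\gamma/2-1}\le N^{\gamma/2}/\Gamma_0$, and (4) is at most $C\sqrt nN^{-\gamma/2}$. This is below $n^{-2}$ for $n=\lfloor N^{\gamma/6}\rfloor$. If $\Gamma\ge N^4$ and $n=n_0$, then (4) is at most $CN\Gamma^{-7/8}\le CN^{-5/2}\le n^{-2}$. In both cases Lemma 5 completes the proof. ∎

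*Proof of Theorem 2.* Set $\mathbf E=\mathbf A$, sample the other layers, run the attacker, and output $(\mathbf x-\mathbf y)/2$. Apply Theorem 4(b) and Lemma 5. ∎

As is customary, the reductions are described in real arithmetic. The hash function itself does not need exact arithmetic. The SM proves Theorem 4 with a constant margin in the readout fields, and each hidden layer is $C$-Lipschitz except with probability $e^{-cN}$. The conclusions therefore also hold when the weights and intermediate values are rounded to $CL$ fractional bits.

### C. Comparison with earlier constructions

Taking $\psi=\varphi_\delta$ in Theorem 1 makes the last layer a square wave perceptron as in [1], with a bias and with any fixed $\delta$ and $\alpha<1$. The tanh layers then take the place of the code. The theorem holds equally for $\psi=\mathrm{sign}$, so deep networks need no oscillating activation.

Theorem 2 is the result closest to [8], since in both the hard instance is the first layer. What it adds is that $\alpha N$ one-bit outputs of random layers retain the embedding to inverse polynomial precision. Boufounos [12] obtained comparably precise one-bit quantization using square waves of small period. In Theorem 1 every hidden layer is almost surely injective, and the hard instance appears only in the product of many Jacobians.

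Our estimate on that product follows the volume-growth method for Gaussian matrices [13, 14]. Spectral separation in deep Jacobians is also studied in [15]. Chaotic maps and chaotic neural networks have often been proposed for hashing, and for cryptography more broadly, on the basis of dynamical properties or statistical tests [16, 17]. To our knowledge, those proposals do not come with a reduction from a worst-case problem.

## IV. Algorithmic Attacks

In this section $\psi=\mathrm{sign}$. Proposition 3 has two consequences.

**The ordered phase.** If $\lambda<0$ and $L\ge C\log N$, then $\Gamma\sqrt N\to0$ for every $\varepsilon\le1$. Flipping one bit of a fixed input gives an exact collision with probability $1-o(1)$. Thus, under the lattice assumption, for $\lambda\ne0$ and depths and dimensions as in Theorem 2, the embedded network is a CRH if and only if it is chaotic.

**The threshold for near-collisions.** Consider the network (1) with $\lambda>0$ and $C\log^2N\le L\le N^{o(1)}$.

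- If $\Gamma\le N^{1/2-\gamma}$, flipping one bit gives a $p$-collision with probability $1-o(1)$, for every fixed $p>0$.
- If $N^{1/2+\gamma}\le\Gamma\le e^{c_*\sqrt L}$, finding a $p$-collision is hard under the lattice assumption, for some fixed $p>0$. This is Theorem 1 applied with $\gamma/2$.

So near-collisions become hard at $\Gamma=N^{1/2+o(1)}$. At this precision, the gain at which flipping one bit stops working is also the gain at which every efficient attack stops working.

## V. Conclusions

Under the lattice assumption, deep chaotic tanh networks with Gaussian weights are collision resistant hash functions in two settings: with equal widths and gain in the window (2), and with unit amplitude after a linear embedding.

Three questions remain open. First, we do not treat equal widths at amplitude $\varepsilon=1$, where there is no initial linear stage. Second, for exact collisions our results leave open the gains between $N^{-1/2}$ and roughly $LN^{1/2}$. Third, the proof needs depth, so it does not settle the single-layer conjectures of [1, 2].

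---

# SUPPLEMENTAL MATERIAL

We use the following standard facts [18].

- An average of $N$ independent variables of subexponential norm at most $C$ is within $\eta\le1$ of its mean, except with probability $2e^{-c\eta^2N}$ (Bernstein's inequality).
- A standard Gaussian matrix with both dimensions at most $N+1$ has norm at most $3\sqrt N$, except with probability $e^{-cN}$.
- The unit ball of $\mathbb R^k$ has an $r$-net of size at most $(1+2/r)^k$.

## Appendix A: A Single Layer

### 1. Definitions

Write $\phi=\tanh$. We absorb the bias into the *state* $u_l=(\sigma_w\mathbf a^l/\sqrt{\dim\mathbf a^l},\ \sigma_b)$ and put $G_l=[\mathbf W_l\mid\mathbf b_l]$. Then

$$
\mathbf h^l=G_lu_{l-1},\qquad u_l=\Phi_l(u_{l-1}),\qquad \Phi_l(u)=\Big(\frac{\sigma_w}{\sqrt N}\phi(G_lu),\ \sigma_b\Big).
$$

Let $S$ be the convex set of vectors with last coordinate $\sigma_b$ and norm at most $R=(4\sigma_w^2+\sigma_b^2)^{1/2}$. Every $\Phi_l$ takes values in $S$. Differences of states have last coordinate zero, and we identify them with their remaining coordinates. The Jacobian of $\Phi_l$ at $u$ is then

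$$
M_l=\frac{\sigma_w}{\sqrt N}D_l\mathbf W_l,\qquad D_l=\mathrm{diag}\,\phi'(G_lu).
$$

For two states $u,v$, let $d=|u-v|$ and let $w=\mathrm{dist}(v,\mathbb Ru)$ be their *transverse distance*. The component of $u$ orthogonal to $v-u$ has norm at least $\sigma_b$, so

$$
\sigma_b\,d/|u|\le w\le d .
\tag{A1}
$$

The activation satisfies $|\phi|,|\phi'|,|\phi''|\le1$. For $h\sim\mathcal N(0,q)$ it also satisfies

$$
\mathbb E\phi'(h)>0,\qquad 0\le\mathbb E[h\phi(h)\phi'(h)]\le\mathbb E\phi(h)^2,\qquad \mathbb E[h^2\phi'(h)^2]\le q\,\mathbb E\phi'(h)^2 .
\tag{A2}
$$

The first two statements hold pointwise. The third holds because $h^2$ increases and $\phi'(h)^2$ decreases with $|h|$.

Since $qV'(q)=\sigma_w^2\mathbb E[h\phi(h)\phi'(h)]$, (A2) gives

$$
0\le\frac{d\log V}{d\log q}\le\kappa:=\frac{\sigma_w^2}{\sigma_w^2+\sigma_b^2}<1 .
$$

Thus $V$ is a contraction in the variable $\log q$ and has a unique fixed point. The function $\chi$ is smooth and positive on $[\sigma_b^2,R^2]$. Hence any sequence in this interval with $|q_{l+1}-V(q_l)|\le\eta$ for all $l$ satisfies

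$$
|\log\chi(q_l)-2\lambda|\le C(\kappa^l+\eta).
\tag{A3}
$$

### 2. Propagation at finite width

**Lemma 6.** *Fix distinct $u,v\in S$ of any dimension, a perturbation $\zeta$, and $\eta\in(0,1]$. Put $q=|u|^2$. Apply one random layer, denote the new quantities by primes, and evaluate $D$ and $M$ at $u$. There is a constant $c_0>0$ such that, with probability at least $1-Ce^{-c\eta^2N}$:*

*(a) $\big||u'|^2-V(q)\big|\le\eta$ and $\big|\sigma_w^2\,\mathrm{tr}(D^2)/N-\chi(q)\big|\le\eta$;*

*(b) $|M\zeta|^2\le(\chi(q)+\eta)|\zeta|^2$;*

*(c) $d'^2\le(\chi(q)+Cd+\eta)\,d^2$;*

*(d) $w'^2\ge\big(\max\{c_0,\chi(q)-Cd\}-\eta\big)\,w^2$.*

*Proof.* Let $g$ be a row of $G$. We have $|\phi(g\cdot v)-\phi(g\cdot u)|\le|g\cdot(v-u)|$. So each of

$$
|u'|^2,\qquad \frac{\sigma_w^2\mathrm{tr}D^2}N,\qquad \frac{|M\zeta|^2}{|\zeta|^2},\qquad \frac{d'^2}{d^2},\qquad \frac{u'\cdot(v'-u')}{d}
$$

is an average of $N$ independent variables of subexponential norm at most $C$. We work on the event that all five are within $\eta$ of their means. This gives (a).

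For (b), decompose $\zeta$ into its components parallel and orthogonal to $u$. The last inequality in (A2) gives

$$
\sigma_w^2\,\mathbb E[\phi'(g\cdot u)^2(g\cdot\zeta)^2]\le\chi(|u|^2)|\zeta|^2.
\tag{A4}
$$

For (c), write $\phi(g\cdot v)-\phi(g\cdot u)$ as an integral along the segment from $u$ to $v$. Jensen's inequality and (A4) bound $\mathbb Ed'^2/d^2$ by the maximum of $\chi(|\cdot|^2)$ on the segment. This is at most $\chi(q)+Cd$.

For (d), note that $w'^2=\min_b|v'-u'-bu'|^2$. By (c), the minimizer satisfies $|b|\le d'/\sigma_b\le Cd$. Expanding the square and replacing its three coefficients by their means, we obtain

$$
w'^2\ge\min_b\mathbb E|v'-(1+b)u'|^2-C\eta d^2\ge\sigma_w^2\,\mathbb E\,\mathrm{Var}\big(\phi(g\cdot v)\,\big|\,g\cdot u\big)-C\eta d^2 .
$$

Conditionally on $g\cdot u$, the variable $g\cdot v$ has the form $\mu+wZ$. By Cauchy–Schwarz and Gaussian integration by parts,

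$$
\mathrm{Var}\,\phi(\mu+wZ)\ge\big(\mathbb E[Z\phi(\mu+wZ)]\big)^2=w^2\big(\mathbb E\phi'(\mu+wZ)\big)^2 .
$$

Hence $w'^2\ge m^2w^2-C\eta d^2$, where $m=\sigma_w\big\|\mathbb E[\phi'(g\cdot v)\mid g\cdot u]\big\|_{L^2}$.

We bound $m$ in two ways. First, $m\ge\sigma_w\mathbb E\phi'(g\cdot v)$, which is at least a positive constant $\sqrt{c_0}$ on $S$. Second, $\|\phi'(g\cdot v)-\phi'(g\cdot u)\|_{L^2}\le d$, and conditional expectation contracts $L^2$, so $m\ge\sqrt{\chi(q)}-\sigma_wd$. Finally $d\le Cw$ by (A1). Replacing $\eta$ with $\eta/C$ proves (d). ∎

## Appendix B: Propagation Through Chaotic Layers

In this appendix $\lambda>0$, states lie in $S\subset\mathbb R^{N+1}$, and $F_t=\Phi_t\circ\dots\circ\Phi_1$ with $t\le N$. Lemma 6 is applied to each layer conditionally on the preceding ones.

### 1. Small perturbations

**Lemma 7.** *Fix $u\in S$ and $\eta\in(0,1]$. Let $J$ be the Jacobian of $F_t$ at $u$, and put $B=e^{(\lambda+\eta)t}$. With probability at least $1-CN^3e^{-c\eta^2N}$, we have $\|J\|\le C\sqrt NB$, and every perturbation $\xi$ with $B|\xi|\le N^{-2}$ satisfies*

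$$
|F_t(u+\xi)-F_t(u)-J\xi|\le CN^2B^2|\xi|^2,\qquad |F_t(u+\xi)-F_t(u)|\le C\sqrt NB|\xi| .
$$

*Proof.* Put $\mu=\lambda+\eta$ and $J_{j,l}=M_l\cdots M_{j+1}$, evaluated along the trajectory of $u$. Apply Lemma 6(a) along this trajectory, and Lemma 6(b) to every column of every $J_{j,l}$, with tolerance a small constant multiple of $\eta$. This involves at most $CN^3$ events.

By (A3), each column of $J_{j,l}$ has norm at most $Ce^{\mu(l-j)}$. Therefore

$$
\|J_{j,l}\|\le Ke^{\mu(l-j)},\qquad K=C\sqrt N .
$$

We may also assume $\|G_l\|\le3\sqrt N$ for all $l$.

Let $\xi_l=F_l(u+\xi)-F_l(u)$. Taylor's formula gives $\xi_{j+1}=M_{j+1}\xi_j+r_j$, with

$$
|r_j|\le\frac{\sigma_w}{2\sqrt N}|G_{j+1}\xi_j|^2\le C\sqrt N|\xi_j|^2 .
$$

Suppose $|\xi_j|\le2Ke^{\mu j}|\xi|$ for all $j<l$. Since $\mu\ge\lambda>0$,

$$
|\xi_l-J_{0,l}\xi|\le\sum_{j<l}\|J_{j+1,l}\|\,|r_j|\le C\sqrt NK^3|\xi|^2\sum_{j<l}e^{\mu(l+j)}\le CN^2e^{2\mu l}|\xi|^2 .
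$$

The assumption on $\xi$ makes the right side at most $Ce^{\mu l}|\xi|\le Ke^{\mu l}|\xi|$. So $|\xi_l|\le2Ke^{\mu l}|\xi|$, and induction proves both estimates. ∎

### 2. Sets of small entropy

Fix $h_+,h_-$ and $\nu>0$ such that $\psi=\pm1$ on $[h_\pm-3\nu,h_\pm+3\nu]$. Call an ordered pair of states, or of inputs, *resolved* if at least $pP$ readout neurons have a field within $2\nu$ of $h_+$ on the first and within $2\nu$ of $h_-$ on the second. The labels of a resolved pair differ in at least $pP$ positions, even if each field is computed with an error of $\nu$. We prove Theorem 4 for all unresolved pairs.

**Lemma 8.** *Fix $\theta\in(0,1]$ with $\theta<\lambda$. There are constants $c_1,p>0$, depending also on $\theta$, with the following property. Let $X\subset S$ be a fixed set with a $\rho$-net $\mathcal N\subset X$, where*

$$
\rho=N^{-3}e^{-(\lambda+\theta)t},\qquad|\mathcal N|\le e^{c_1N}.
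$$

*Apply $t$ random layers and a random readout. With probability at least $1-e^{-c_1N}$, all $u,v\in X$ with $|u-v|\ge2e^{-(\lambda-\theta)t}$ are resolved.*

*Proof.* First fix one pair with $|u-v|\ge e^{-(\lambda-\theta)t}$, and let $w_l$ be its transverse distance after $l$ layers. Apply Lemma 6(a,d) at each layer with a sufficiently small constant tolerance. By (A1) and (A3) there are constants $t_0$, $w_*>0$ and $c_2\in(0,1]$ such that, except with probability $e^{-cN}$:

- $w_{l+1}\ge c_2w_l$ for all $l$;
- $w_{l+1}\ge e^{\lambda-\theta}w_l$ whenever $l\ge t_0$ and $w_l\le w_*$.

Induction gives

$$
w_l\ge\min\big\{c_2w_*,\ c_2^{t_0}e^{(\lambda-\theta)(l-t_0)}w_0\big\}.
$$

Since $w_0\ge ce^{-(\lambda-\theta)t}$ by (A1), we get $w_t\ge c$.

Given the hidden layers, the two fields of a readout neuron are jointly Gaussian. Their covariance is the Gram matrix of $F_t(u)$ and $F_t(v)$. Its entries are at most $R^2$ in absolute value, and its determinant is at least $\sigma_b^2w_t^2\ge c$. The joint density is therefore bounded below on any fixed compact set.

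It follows that, with probability at least some constant $2p$, the two fields lie within $\nu$ of $h_+$ and $h_-$ respectively. The neurons are conditionally independent. By the Chernoff bound at least $pP$ of them have this property, except with probability $e^{-pP/4}$.

Now take a union bound over all such ordered pairs in $\mathcal N$. Also require the conclusion of Lemma 7, with $\eta=\theta$, at every point of $\mathcal N$, and require the readout matrix to have norm at most $3\sqrt N$. If $c_1$ is small, the total failure probability is at most $e^{-c_1N}$.

Let $u,v\in X$ be at distance at least $2e^{-(\lambda-\theta)t}$. Their nearest net points are at distance at least $e^{-(\lambda-\theta)t}$. By Lemma 7, moving a state by at most $\rho$ from a net point changes each readout field by at most $3\sqrt N\cdot C\sqrt NN^{-3}<\nu$. Hence $u,v$ are resolved. ∎

## Appendix C: The Spectrum of the Jacobian

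Let $s_1\ge s_2\ge\cdots$ denote singular values, and recall that $n_0=\lfloor N/L^2\rfloor$.

**Lemma 9.** *Let $\log N\le L\le N^{1/4}$, $1\le T\le L$ and $1\le k\le N-T$. Let $J=M_T\cdots M_1$ be the Jacobian of $F_T$ at a fixed state $u_0\in S\subset\mathbb R^{N+1}$. With probability at least $1-e^{-k}-e^{-cn_0}$,*

$$
s_{n_0}(J)\ge ce^{\lambda T},\qquad s_{k+T}(J)\le C\sqrt N\,e^{\lambda T}e^{-T(k-1)/(4N)} .
$$

*Proof.* **Decoupling.** The matrices $D_l$ and $\mathbf W_l$ are dependent. We remove the dependence by a rank-one change in each layer. Let $e=u_{l-1}/|u_{l-1}|$, let $\tilde g_l$ be a fresh standard Gaussian vector, and put

$$
\tilde G_l=G_l(I-ee^\top)+\tilde g_le^\top .
$$

Given all variables of earlier layers, $\tilde G_l$ is standard Gaussian and independent of $\mathbf h^l=G_lu_{l-1}$. The conditional law of $\mathbf h^l$ depends only on $u_{l-1}$. So the $\tilde G_l$ are independent standard Gaussian matrices, independent of the entire trajectory.

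Let $\tilde W_l$ consist of the first $N$ columns of $\tilde G_l$. Put $\tilde M_l=\sigma_wD_l\tilde W_l/\sqrt N$ and $\tilde J=\tilde M_T\cdots\tilde M_1$. By telescoping, $J-\tilde J$ has rank at most $T$. Hence

$$
s_{j+T}(J)\le s_j(\tilde J),\qquad s_j(J)\ge s_{j+T}(\tilde J).
\tag{C1}
$$

Let $\tau_l=\sigma_w^2\mathrm{tr}(D_l^2)/N$. Apply Lemma 6(a) with $\eta=1/L$, together with (A3). Except with probability $e^{-cn_0}$,

$$
\tau_l\ge c\ \text{ for all }l,\qquad ce^{2\lambda T}\le\prod_{l\le T}\tau_l\le Ce^{2\lambda T}.
\tag{C2}
$$

From now on we condition on a trajectory satisfying (C2).

**Lower bound.** Fix a subspace of dimension $2n_0$. For each unit vector $\zeta$ in it, $|\tilde M_l\zeta|^2$ is an average of independent subexponential variables and has mean $\tau_l$. Bernstein's inequality and a $1/4$-net of size $9^{2n_0}$ give

$$
\big||\tilde M_l\zeta|^2-\tau_l\big|\le C/L
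$$

for all unit $\zeta$ in the subspace, except with probability $e^{-n_0}$.

Apply this successively to a fixed subspace and its images. Using (C2), we get

$$
s_{2n_0}(\tilde J)^2\ge\prod_{l\le T}(\tau_l-C/L)\ge ce^{2\lambda T}.
$$

Since $T\le n_0$, (C1) gives the first claim.

**Upper bound.** Let $e_k(\cdot)$ be the $k$-th elementary symmetric function of the eigenvalues. A $k\times k$ standard Gaussian matrix has mean squared determinant $k!$. For any fixed $N\times k$ matrix $Y$, rotation invariance and the Cauchy–Binet formula therefore give

$$
\mathbb E\det\big((\tilde M_lY)^\top\tilde M_lY\big)=\det(Y^\top Y)\;k!\,e_k(\sigma_w^2D_l^2/N).
$$

By Maclaurin's inequality,

$$
k!\,e_k(\sigma_w^2D_l^2/N)\le k!\binom Nk\Big(\frac{\tau_l}N\Big)^k\le\tau_l^k\,e^{-k(k-1)/(2N)} .
$$

Iterating over the layers and summing over the $\binom Nk$ principal minors of $\tilde J^\top\tilde J$, we find

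$$
\mathbb E\,s_k(\tilde J)^{2k}\le\mathbb E\,e_k(\tilde J^\top\tilde J)\le\big(CNe^{2\lambda T}e^{-T(k-1)/(2N)}\big)^k .
$$

Markov's inequality with a factor $e^k$, followed by (C1), gives the second claim. ∎

## Appendix D: Proof of Theorem 4

### 1. Equal widths

Condition (2) implies $N\le\Gamma^2$ and $L\ge(\log\Gamma/c_*)^2$, where we take $c_*\le1$. Set

$$
\theta=\min\Big\{1,\frac{\gamma\lambda}{40}\Big\},\qquad t=\Big\lceil\frac{20\log\Gamma}\lambda\Big\rceil,\qquad T=L-t,\qquad k=\Big\lceil\frac{80N\log\Gamma}T\Big\rceil+1 .
$$

Since $\log\Gamma\le\sqrt L$ and $L\to\infty$, we have $T\ge L/2$ and $n_0\le k\le N-T$. Moreover,

$$
\Gamma^{20}\le e^{\lambda t}\le C\Gamma^{20},\qquad e^{\theta t}\le C\Gamma^{\gamma/2},\qquad\varepsilon e^{\lambda T}\le\Gamma^{-19}.
\tag{D1}
$$

Let $c_1,p,\rho$ be as in Lemma 8. By (D1), $\rho\ge c\Gamma^{-27}$.

Let $J$ be the Jacobian of the first $T$ layers at the state $u_0(\mathbf 0)$ of the zero input. Define $\mathcal E$ as the span of its first $n_0$ right singular vectors. Apply Lemma 7, with $\eta=1/L$, and Lemma 9 to these layers. Both conclusions hold except with probability $e^{-cn_0}$. Fix such a realization of the first $T$ layers.

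**The linear stage.** An input of norm at most $\sqrt N$ perturbs the initial state by $\xi=\sigma_w\varepsilon\mathbf x/\sqrt N$, which has norm at most $\sigma_w\varepsilon$. By (D1), $e^{(\lambda+1/L)T}|\xi|\le C\Gamma^{-19}\le N^{-2}$. Lemma 7 therefore gives

$$
u_T(\mathbf x)=u_T(\mathbf 0)+\frac{\sigma_w\varepsilon}{\sqrt N}J\mathbf x+r(\mathbf x),\qquad|r(\mathbf x)|\le CN^2\Gamma^{-38}\le C\Gamma^{-34}.
\tag{D2}
$$

**Entropy.** Let $X=\{u_T(\mathbf x):|\mathbf x|\le\sqrt N\}$. The linear term in (D2) has norm at most $C\sqrt N\Gamma^{-19}\le1$. Discarding all but the first $k+T$ singular values of $J$ changes this term by at most

$$
\sigma_w\varepsilon\,s_{k+T}(J)\le C\sqrt N\,\Gamma^{-19}\Gamma^{-20}.
$$

So $X$ lies within $\rho/4$ of a unit ball in an affine subspace of dimension $k+T$. It is therefore covered by $(12/\rho)^{k+T}$ balls of radius $\rho/2$. Choosing a point of $X$ in each ball that meets $X$ gives a $\rho$-net $\mathcal N\subset X$ with

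$$
\log|\mathcal N|\le C(k+T)\log\Gamma\le\frac{CN\log^2\Gamma}L+CL^{3/2}\le Cc_*^2N+o(N).
$$

The constants here do not depend on $c_*$. Choose $c_*$ so that the right side is at most $c_1N$.

**The chaotic stage.** The last $t$ layers and the readout are independent of $X$. By Lemma 8, except with probability $e^{-c_1N}$, every unresolved pair of inputs satisfies

$$
|u_T(\mathbf x)-u_T(\mathbf y)|<2e^{-(\lambda-\theta)t}.
$$

The remainders in (D2) are much smaller than $e^{-\lambda t}$. Hence

$$
\frac{\sigma_w\varepsilon}{\sqrt N}\,ce^{\lambda T}\,|\Pi_{\mathcal E}(\mathbf x-\mathbf y)|\le\frac{\sigma_w\varepsilon}{\sqrt N}|J(\mathbf x-\mathbf y)|\le3e^{-(\lambda-\theta)t}.
$$

This gives $|\Pi_{\mathcal E}(\mathbf x-\mathbf y)|\le C\sqrt Ne^{\theta t}/\Gamma$, and (3) follows from (D1). ∎

### 2. The embedded network

Except with probability $e^{-cN}$, both $\|\mathbf E\|$ and $\|G_1\|$ are at most $3\sqrt N$. Then $\Phi_1$ is $3\sigma_w$-Lipschitz. Also, every initial state $u_0(\mathbf x)=(\sigma_w\mathbf E\mathbf x/\sqrt{nN},\sigma_b)$ lies in the fixed set

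$$
\mathcal D=\{u\in\mathbb R^{n+1}:u_{n+1}=\sigma_b,\ |u|\le R_1\},\qquad R_1=C\sqrt{N/n}.
$$

An attacker can reach states of large norm and saturate most neurons of the first tanh layer, so this layer needs its own estimate. We claim that, except with probability $e^{-c\sqrt{nN}}$, all $u,v\in\mathcal D$ satisfy

$$
|u-v|\ge N^{-4}\ \Longrightarrow\ |\Phi_1(u)-\Phi_1(v)|\ge N^{-6}.
\tag{D3}
$$

Fix $u,v\in\mathcal D$ with $|u-v|\ge N^{-4}/2$. By (A1) their transverse distance is $w\ge cN^{-9/2}$. A row $g$ of $G_1$ satisfies $|g\cdot u|\le1$ with probability at least $c/R_1$. Given $g\cdot u$, the variable $g\cdot v$ is Gaussian with standard deviation $w$. It therefore differs from $g\cdot u$ by at least $w/2$ with probability at least $1/2$.

When both events occur, $|\phi(g\cdot u)-\phi(g\cdot v)|\ge c\min\{1,w\}$. One such row gives $|\Phi_1(u)-\Phi_1(v)|\ge cN^{-5}$. The probability that there is none is at most $e^{-cN/R_1}\le e^{-c\sqrt{nN}}$.

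An $N^{-7}$-net of $\mathcal D$ has at most $e^{Cn\log N}$ points. Taking $C_*\ge1$, we have $n\log N\le\sqrt{c_*nN}$. For small $c_*$, a union bound over pairs of net points and the Lipschitz bound prove (D3).

Now condition on $G_1$. Apply Lemma 8 to $X=\Phi_1(\mathcal D)$, with $t=L-1$ and $\theta=\min\{1,\lambda/2\}$. This set has a $\rho$-net of size $e^{CnL}\le e^{c_1N}$. For large $C_*$ we have $2e^{-(\lambda-\theta)t}\le N^{-6}$.

By (D3), every unresolved pair of inputs then satisfies $|u_0(\mathbf x)-u_0(\mathbf y)|<N^{-4}$. Therefore $|\mathbf E(\mathbf x-\mathbf y)|\le N^{-3}/\sigma_w\le n^{-2}$. ∎

## Appendix E: Flipping One Bit

*Proof of Proposition 3.* The two initial states lie in $S$ and are at distance $d_0\le4\sigma_w\varepsilon/\sqrt N$. This always holds for the network (1). For the embedded network it holds except with probability $e^{-cn}$.

Apply Lemma 6(a,c) at each layer with $\eta=1/L$. The total failure probability is at most $e^{-c\sqrt N}$. By (A3), as long as all earlier distances are at most $1/L$,

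$$
d_l\le Ce^{\lambda l}d_0\le C\max\{\varepsilon,\Gamma\}/\sqrt N .
$$

The right side is at most $1/L$, because $\varepsilon\le1$, $L\le N^{1/4}$ and $\Gamma\le c\sqrt N/L$. By induction the bound holds at every layer, and $d_L\le C\Gamma/\sqrt N$.

A sign neuron separates the two final states with probability equal to their angle divided by $\pi$. Both states have norm at least $\sigma_b$, so this probability is at most $Cd_L$. Summing over the $P$ neurons gives $C\Gamma\sqrt N$. The exceptional events contribute $o(1)$. ∎
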